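# Perturbed Coactive Learning via a Single Square

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perturbed Preference Perceptron learns from noisy user preferences, and Raman et al. (2013) bounded its regret in terms of how informative and how affirmative the feedback is. We prove their bound, with the same hypotheses and constants, by expanding one square. The proof dispenses with the two recursions, the Cauchy–Schwarz inequality and Jensen's inequality of the usual argument, and it has no step size to tune. The underlying identity is classical, so the gain is one of economy rather than technique. We also show that the bound is attained exactly, and that every proof by a fixed weighted sum of its hypotheses must use a square of the same form.

## 1. Introduction

A search engine rarely learns what the best ranking for a query would have been. It does see clicks, and from these it can infer a ranking that the user would have liked somewhat better. Coactive Learning (Shivaswamy & Joachims, 2012) formalizes this interaction: the system proposes an object, the user answers with an improvement, and the system is judged by the utility that its proposals forgo.

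Raman et al. (2013) observed that biased feedback can make the basic algorithm for this model oscillate, and that perturbing its predictions restores stability. Their main result, Theorem 2 of that paper, bounds the regret under an arbitrary perturbation strategy.

This paper gives a proof of that theorem consisting of one choice and one expansion. We subtract a suitable multiple of the user's weight vector from the sum of the updates and square the result. Three sums appear, and the three hypotheses bound one each.

The known arguments are already short, and the simplification is modest. Compared with the published coactive learning proofs, several steps disappear. Compared with a reduction to online gradient descent, only the step size and its tuning disappear, and we do not obtain an essentially different argument. Section 6 shows that no different argument exists within a natural class of proofs.

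## 2. Related Work

The algorithm, the notion of affirmativeness and the regret bound are due to Raman et al. (2013). Their proof is in a supplement that we have not consulted, so we compare with the two closest published proofs. Shivaswamy & Joachims (2012) treat the unperturbed algorithm. Dragone et al. (2018, Theorem 2) prove an analogous bound for choice feedback under an affirmativeness hypothesis, and describe their proof as following these two earlier papers. Both proofs descend from the perceptron analysis of Block (1962) and Novikoff (1962). Mohri & Rostamizadeh (2013) organize that analysis around the norm of the sum of the updates, as we do.

A second line of work tracks the squared distance to a comparator, as in the analysis of online gradient descent (Zinkevich, 2003). Orabona (2019) explains how this applies to the perceptron, with a step size that exists only in the analysis. Our expansion is the summed form of the identity used there. Our choice of comparator is borrowed from the textbook proof of the Cauchy–Schwarz inequality, which subtracts a projection and squares.

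Viewing a proof as a weighted sum of hypotheses plus a nonnegative remainder comes from performance estimation (Drori & Teboulle, 2014; Goujaud et al., 2023). Weibel et al. (2025) apply this view to regret bounds, and Berg Thomsen et al. (2026) use it to compare the complexity of proofs. We adopt it in Section 6.2. None of our proofs relies on a result from the literature.

## 3. Coactive Learning Model

In round $t$, the learner sees a context $\mathbf x_t$, presents an object $\mathbf y_t\in\mathcal Y$, and receives feedback $\bar{\mathbf y}_t\in\mathcal Y$. The user's utility is $U(\mathbf x,\mathbf y)=\mathbf w_*^\top\phi(\mathbf x,\mathbf y)$, where $\mathbf w_*\in\mathbf R^N$ is fixed and unknown, and $\|\phi(\mathbf x,\mathbf y)\|\le R$ in the Euclidean norm. With $\mathbf y_t^*$ a maximizer of $U(\mathbf x_t,\cdot)$, the regret of round $t$ and the **average regret** are

$$r_t=U(\mathbf x_t,\mathbf y_t^*)-U(\mathbf x_t,\mathbf y_t),\qquad REG_T=\frac1T\sum_{t=1}^T r_t .$$

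> **Algorithm 1** Perturbed Preference Perceptron (Raman et al., 2013).
>
> Start from $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:
> 1. Given $\mathbf x_t$, find $\hat{\mathbf y}_t\in\operatorname{argmax}_{\mathbf y}\mathbf w_t^\top\phi(\mathbf x_t,\mathbf y)$.
> 2. Show $\mathbf y_t=Perturb(\hat{\mathbf y}_t)$ and receive $\bar{\mathbf y}_t$.
> 3. Set $\mathbf w_{t+1}=\mathbf w_t+\mathbf g_t$, where $\mathbf g_t=\phi(\mathbf x_t,\bar{\mathbf y}_t)-\phi(\mathbf x_t,\mathbf y_t)$.

The perturbation routine is arbitrary, and both it and the user may be random. Note that $\mathbf w_t=\sum_{s<t}\mathbf g_s$.

There are three hypotheses. First, the bound on the features gives

$$\|\mathbf g_t\|^2\le 4R^2. \tag{1}$$

Second, the feedback is *expected $\alpha$-informative* for some $\alpha\in(0,1]$ and slacks $\xi_t$:

$$\mathbf E[\mathbf w_*^\top\mathbf g_t]\ \ge\ \alpha\,\mathbf E[r_t]-\xi_t. \tag{2}$$

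Third, the average *affirmativeness* is at most a real number $\Delta$:

$$\frac1T\sum_{t=1}^T\mathbf E[\mathbf w_t^\top\mathbf g_t]\ \le\ \Delta. \tag{3}$$

Conditions (2) and (3) are Eqs. (4) and (5) of Raman et al. (2013). We take expectations over the entire run, and they exist because $\mathbf g_t$, $\mathbf w_t$ and $r_t$ are bounded. If the conditions are assumed conditionally on the past, averaging gives the forms above, with any random slack replaced by its mean. No independence is needed, and the contexts may be chosen adaptively.

## 4. The Existing Arguments

We recall the two known routes for comparison only.

**Two recursions.** The proofs of Shivaswamy & Joachims (2012) and Dragone et al. (2018) for random feedback have four ingredients. One recursion bounds $\mathbf E\|\mathbf w_{T+1}\|^2$ from above. Another bounds $\mathbf E[\mathbf w_*^\top\mathbf w_{T+1}]$ from below. The Cauchy–Schwarz inequality passes from the second quantity to $\mathbf E\|\mathbf w_{T+1}\|$, and Jensen's inequality passes from there to the first.

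**Gradient descent.** One can instead introduce a step size $\eta>0$ and telescope $\|\eta\mathbf w_t-\mathbf w_*\|^2$. This gives a family of regret bounds, which is then minimized over $\eta$. A limit is needed when $\mathbf w_*=\mathbf 0$ or $4R^2+2\Delta=0$.

## 5. Regret from a Single Square

### 5.1. Choice of Comparator

Summing (2) places the mean of $\mathbf g_1+\dots+\mathbf g_T$ in a half-space $\{\mathbf w:\mathbf w_*^\top\mathbf w\ge G\}$, where $G$ grows with the regret. We compare with the point $\mathbf v$ of this half-space nearest the origin. Bounding the length of $\mathbf v$ bounds the regret directly, so nothing is left to optimize.

### 5.2. Theoretical Analysis

**Theorem 1** (Raman et al., 2013, Theorem 2). *Under (1)–(3), Algorithm 1 satisfies*

$$\mathbf E[REG_T]\ \le\ \frac1{\alpha T}\sum_{t=1}^T\xi_t+\frac{\sqrt{4R^2+2\Delta}\;\|\mathbf w_*\|}{\alpha\sqrt T}. \tag{4}$$

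*Proof.* Let $G=\alpha T\,\mathbf E[REG_T]-\sum_t\xi_t$, so that $\sum_t\mathbf E[\mathbf w_*^\top\mathbf g_t]\ge G$ by (2). If $G>0$, this forces $\mathbf w_*\neq\mathbf 0$, and we put $\mathbf v=G\,\mathbf w_*/\|\mathbf w_*\|^2$. Otherwise put $\mathbf v=\mathbf 0$. In both cases $\sum_t\mathbf E[\mathbf v^\top\mathbf g_t]\ge\|\mathbf v\|^2$. Since $\mathbf w_t=\sum_{s<t}\mathbf g_s$, multiplying out gives

$$0\le\mathbf E\Big\|\sum_t\mathbf g_t-\mathbf v\Big\|^2
=\underbrace{\sum_t\mathbf E\|\mathbf g_t\|^2}_{\le\,4R^2T}
+2\underbrace{\sum_t\mathbf E[\mathbf w_t^\top\mathbf g_t]}_{\le\,\Delta T}
-2\underbrace{\sum_t\mathbf E[\mathbf v^\top\mathbf g_t]}_{\ge\,\|\mathbf v\|^2}
+\|\mathbf v\|^2. \tag{5}$$

Thus $\|\mathbf v\|^2\le(4R^2+2\Delta)T$. By the choice of $\mathbf v$ we have $G\le\|\mathbf w_*\|\,\|\mathbf v\|$, and dividing by $\alpha T$ gives (4). ∎

The proof covers negative $\Delta$ and $\mathbf w_*=\mathbf 0$, and it shows along the way that the quantity under the root is nonnegative. As in the original paper, a bound in terms of the size of the perturbation follows.

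**Corollary 2** (Raman et al., 2013, Corollary 3). *Assume (1), (2) and*

$$\frac1T\sum_{t=1}^T\mathbf E\big[\mathbf w_t^\top\phi(\mathbf x_t,\hat{\mathbf y}_t)-\mathbf w_t^\top\phi(\mathbf x_t,\mathbf y_t)\big]\le\Omega .$$

*Then (4) holds with $\Omega$ in place of $\Delta$.*

Indeed, $\mathbf w_t^\top\phi(\mathbf x_t,\bar{\mathbf y}_t)\le\mathbf w_t^\top\phi(\mathbf x_t,\hat{\mathbf y}_t)$ by the definition of $\hat{\mathbf y}_t$, so (3) holds with $\Delta=\Omega$. Without perturbation one may take $\Omega=0$, which gives the bound of Shivaswamy & Joachims (2012).

## 6. Limits of Further Improvement

The two propositions below are not needed for Theorem 1, and their proofs are in the supplementary material. Both assume

$$N\ge3,\quad \mathbf w_*\ne\mathbf 0,\quad R>0,\quad \Delta>-2R^2,\quad T\ge\max\Big\{2,\ \frac{4R^2+2\Delta}{\alpha^2R^2}\Big\}. \tag{6}$$

### 6.1. Does the Short Proof Lose Anything?

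All the inequalities in (5) can be equalities at once.

**Proposition 3.** *For all parameters satisfying (6), there are a feature map, a perturbation routine and a user such that (1)–(3) hold with $\xi_t=0$ and (4) is an equality.*

This statement concerns Algorithm 1 under a worst-case perturbation. It differs from the $\Omega(1/\sqrt T)$ lower bound of Shivaswamy & Joachims (2012), which applies to all algorithms but does not involve $\Delta$.

### 6.2. Can the Square be Avoided?

Consider proofs that add up the hypotheses with constant weights. Regard $\mathbf g_t\in\mathbf R^N$ and $r_t\in\mathbf R$ as free variables, keep $\mathbf w_t=\sum_{s<t}\mathbf g_s$, and let $S=\sqrt{(4R^2+2\Delta)T}$. Given weights $\mu_t,\kappa_t,\nu\ge0$, define the remainder $Q$ by

$$\begin{aligned}
\|\mathbf w_*\|S-\sum_t(\alpha r_t-\xi_t)={}&\sum_t\mu_t\big(4R^2-\|\mathbf g_t\|^2\big)+\sum_t\kappa_t\big(\mathbf w_*^\top\mathbf g_t-\alpha r_t+\xi_t\big)\\
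&+\nu\Big(\Delta T-\sum_t\mathbf w_t^\top\mathbf g_t\Big)+Q .
\end{aligned} \tag{7}$$

Call the weights a *certificate* if $Q\ge0$ for all values of the variables. Taking expectations in (7) turns any certificate into a proof of (4).

**Proposition 4.** *Under (6) there is exactly one certificate. It has $\kappa_t=1$, $\nu=\|\mathbf w_*\|/S$ and $\mu_t=\nu/2$, and its remainder is*

$$Q=\frac\nu2\,\Big\|\sum_t\mathbf g_t-\frac{\mathbf w_*}{\nu}\Big\|^2 .$$

Thus a proof of this kind must use all $2T+1$ inequalities in (1)–(3). Its remainder must be a multiple of the square in (5), at the value that $\mathbf v$ takes when (4) is tight. The proposition makes no claim about proofs outside this class.

## 7. Conclusions

The regret bound of the Perturbed Preference Perceptron follows from the nonnegativity of one square. The diagonal terms are bounded by the feature radius, the cross terms between updates by affirmativeness, and the cross terms with the comparator by informativeness. Discarding the square loses nothing in the worst case, and no fixed weighted sum of the hypotheses can do without it.

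## References

Berg Thomsen, D., Upadhyaya, M., Goujaud, B., Dieuleveut, A., and Taylor, A. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

Block, H. D. The perceptron: A model for brain functioning. I. *Reviews of Modern Physics*, 34:123–135, 1962.

Dragone, P., Teso, S., and Passerini, A. Constructive preference elicitation over hybrid combinatorial spaces. In *AAAI*, 2018. arXiv:1711.07875.

Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 145:451–482, 2014.

Goujaud, B., Dieuleveut, A., and Taylor, A. On fundamental proof structures in first-order optimization. arXiv:2310.02015, 2023.

Mohri, M. and Rostamizadeh, A. Perceptron mistake bounds. arXiv:1305.0208, 2013.

Novikoff, A. B. J. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

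Orabona, F. Online learning: A modern introduction using convex optimization. arXiv:1912.13213, first version 2019.

Raman, K., Joachims, T., Shivaswamy, P., and Schnabel, T. Stable coactive learning via perturbation. In *ICML*, pp. 837–845, 2013.

Shivaswamy, P. and Joachims, T. Online structured prediction via coactive learning. In *ICML*, 2012. arXiv:1205.4213.

Weibel, J., Gaillard, P., Koolen, W. M., and Taylor, A. Optimized projection-free algorithms for online learning: Construction and worst-case analysis. arXiv:2506.05855, 2025.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Supplementary Material

Let $\mathbf e=\mathbf w_*/\|\mathbf w_*\|$ and $m=S/T$. By (6), $0<m\le\alpha R$. In a plane through the origin orthogonal to $\mathbf e$, take $T$ equally spaced points $\mathbf z_1,\dots,\mathbf z_T$ on the circle of radius $\sqrt{4R^2-m^2}>0$ about the origin. They sum to zero because $T\ge2$. The vectors $\mathbf h_t=m\mathbf e+\mathbf z_t$ therefore satisfy

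$$\|\mathbf h_t\|=2R,\qquad \sum_t\mathbf h_t=S\mathbf e,\qquad \sum_{s<t}\mathbf h_s^\top\mathbf h_t=\frac{S^2-4R^2T}{2}=\Delta T, \tag{8}$$

where the last sum runs over all pairs $s<t$.

### A. Proof of Proposition 3

Take contexts $\mathbf x_t=t$, objects $\mathcal Y=\{a,b,c\}$, and features

$$\phi(t,a)=-\tfrac12\mathbf h_t,\qquad \phi(t,b)=\tfrac12\mathbf h_t,\qquad \phi(t,c)=\Big(\frac m\alpha-\frac m2\Big)\mathbf e .$$

All three have norm at most $R$. Their utilities are $\|\mathbf w_*\|$ times $-m/2$, $m/2$ and $m/\alpha-m/2$, respectively. Since $\alpha\le1$, the object $c$ is optimal.

Let the perturbation routine always return $a$, and let the user always answer $b$. Then $\mathbf g_t=\mathbf h_t$, so (8) gives (1) and (3) with equality. Moreover, $r_t=m\|\mathbf w_*\|/\alpha$ and $\mathbf w_*^\top\mathbf g_t=m\|\mathbf w_*\|=\alpha r_t$, which is (2) with $\xi_t=0$. Finally, $REG_T=m\|\mathbf w_*\|/\alpha$ equals the right side of (4). ∎

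### B. Proof of Proposition 4

Write $\mathbf W=\sum_t\mathbf g_t$, so that $\|\mathbf W\|^2=\sum_t\|\mathbf g_t\|^2+2\sum_t\mathbf w_t^\top\mathbf g_t$. For the stated weights, (7) gives

$$Q=\|\mathbf w_*\|S-\frac\nu2S^2+\frac\nu2\|\mathbf W\|^2-\mathbf w_*^\top\mathbf W=\frac\nu2\Big\|\mathbf W-\frac{\mathbf w_*}\nu\Big\|^2 ,$$

so they form a certificate.

Conversely, take any certificate, and consider the point $\mathbf g_t=\mathbf h_t$, $r_t=(m\|\mathbf w_*\|+\xi_t)/\alpha$. By (8), the left side of (7) and every weighted bracket on its right side vanish there. Hence the nonnegative polynomial $Q$ vanishes at this point, and so does its gradient.

The derivative in $r_t$ is $\alpha(\kappa_t-1)$, so $\kappa_t=1$. The gradient in $\mathbf g_t$ then gives

$$\mathbf 0=2\mu_t\mathbf h_t+\nu\sum_{s\ne t}\mathbf h_s-\mathbf w_*=(2\mu_t-\nu)\mathbf h_t+(\nu S-\|\mathbf w_*\|)\,\mathbf e .$$

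The component orthogonal to $\mathbf e$ is $(2\mu_t-\nu)\mathbf z_t$. Since $\mathbf z_t\ne\mathbf 0$, we get $\mu_t=\nu/2$. The remaining term then gives $\nu=\|\mathbf w_*\|/S$. ∎
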